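# Sharp Tail Bounds for the Entanglement Entropy of Random States in a Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

A random state in a $D$-dimensional subspace of a bipartite system rarely has entanglement entropy $S$ much below $\bar S$, the negative logarithm of the average purity. Nakata and Murao bounded the probability of a deficit $\epsilon$ by $\exp[-cD\epsilon^2/(\ln R)^2]$, where $R$ is the largest Schmidt rank. We improve this to $[1-\epsilon/(\bar S+5)]^D$ for $0\le\epsilon\le\bar S$. We then determine both tails of $S$ for every subspace of a finite-dimensional system. The entropies reached with probability $e^{-L}$, $L\ge1$, are given by a variational formula, up to $O(L^{2/3})$ in the exponent and $O(\min\{1,\sqrt{L/D}\})$ in the entropy, with universal constants. We apply these results to axial, permutation and translation symmetries. For qubits with fixed nonzero, unsaturated magnetization density and a subsystem of fixed relative size, we prove a phase transition at which the rate function turns from quadratic to linear.

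## I. Introduction

Random pure states are a standard model of complex quantum systems, and their most useful property is that almost all of them are highly entangled. Page found their average entanglement entropy [1], and Hayden, Leung and Winter proved that the entropy concentrates [2]. Rare states were studied later by Coulomb-gas methods, which divide the distribution into maximally entangled, typical and separable phases [3, 4]. Those methods need the joint density of the Schmidt coefficients, which is not available for a general subspace.

Symmetry confines a state to a subspace. Much is known about the average and the variance of the entropy in sectors of a conserved charge [5–8], and about the average under other constraints [9]. For an arbitrary subspace, Nakata and Murao proved a concentration bound from Levy's lemma [10], and we know of no stronger tail bound of that generality. They also gave numerical evidence that the typical and separable phases survive in the presence of symmetry.

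In this paper, we ask how unlikely an atypical entropy really is. Theorem 2 keeps the threshold of Ref. [10] but makes the exponent linear in the deviation. Theorem 3 gives matching upper and lower bounds on both tails for every subspace. It shows that rare entropies are produced, at essentially the least cost, by changing the covariance of a Gaussian vector. Its error is small enough to locate a phase transition, which we do in Theorem 4 under conditions on the fluctuations of the entropy.

The proof of Theorem 3 treats the entropy as an almost quadratic function of the state vector. Related approximate linearity appears in Refs. [11, 12], and the precise form that we use comes from Banach space theory [13, 14]. We combine it with optimal transport, in the manner of Ref. [15]. Variational formulas of a similar spirit, for functions whose gradients have low complexity, are known in the theory of nonlinear large deviations [16].

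Section II fixes notation and Section III recalls the known bound. Sections IV and V contain the two general theorems. Sections VI–VIII treat the three symmetries, Section IX treats entanglement phases, and Section X concludes.

## II. Preliminaries

Let $\mathcal K\subset\mathcal H^A\otimes\mathcal H^{\bar A}$ be a subspace of dimension $D$ with projector $\Pi$. All spaces are finite-dimensional and all logarithms are natural. We identify vectors with matrices, so that the norm $|x|$ is the Hilbert–Schmidt norm. Schatten norms are written $\|\cdot\|_p$. For a random vector we put $\|X\|=(\mathbb E|X|^2)^{1/2}$. The letter $C$ denotes universal constants.

### A. Haar random states and Gaussian vectors

Throughout, $\phi$ is a Haar random state in $\mathcal K$, and $G$ is the Gaussian vector in $\mathcal K$ with density $\pi^{-D}e^{-|g|^2}$. The direction $G/|G|$ is Haar random and independent of $|G|$. Also $\mathbb E|G|^2=D$ and $\mathbb E|G|^4=D(D+1)$.

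A square-integrable function of $G$ has an orthogonal expansion $f=\sum_kf_k$ in Hermite polynomials of order $k$. We use the following standard facts [17].

- The gradient lowers the order by one, and $\|\nabla f_k\|^2=2k\|f_k\|^2$.
- If $G'$ is an independent copy of $G$, then $\mathbb E[f_k((G+G')/\sqrt2)\mid G]=2^{-k/2}f_k(G)$.
- A real polynomial $P(G)$ of degree at most two satisfies $\mathbb EP^4\le81(\mathbb EP^2)^2$.

The last fact and Hölder's inequality give $\mathbb E|P|\ge\|P\|/9$. For centred $P$, we also have $\mathbb E|P|\le2\|P\|\,{\rm Prob}[P\le0]^{1/2}$. Hence every real polynomial $Q(G)$ of degree at most two satisfies
$${\rm Prob}[Q\le\mathbb EQ]\ge1/324.\tag{1}$$

### B. Entanglement entropy

For a unit vector $\psi$, let $S(\psi)=-{\rm Tr}\,\psi^A\ln\psi^A$. We write $S=S(\phi)$ and $\mu=\mathbb ES$. The smallest and largest entropies in $\mathcal K$ are $s_-$ and $s_+$, and $R\ge2$ is an upper bound on the Schmidt ranks in $\mathcal K$.

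For a vector with singular value decomposition $x=\sum_ix_i|a_i\rangle\langle b_i|$, $x_i>0$, define
$$\Gamma(x)=-\sum_ix_i\ln\frac{x_i^2}{|x|^2}\,|a_i\rangle\langle b_i|,\qquad F(x)=\langle x,\Gamma(x)\rangle=|x|^2S(x/|x|),$$
with $\Gamma(0)=0$ and $F(0)=0$. Then $\Gamma(cx)=c\Gamma(x)$ for $c\in\mathbb C$, and $F$ is continuously differentiable with $dF_x(u)=2{\rm Re}\langle\Gamma(x),u\rangle$.

For a density matrix $\rho$ on $\mathcal K$, put
$$\mathcal E(\rho)=\mathbb E\,F(\rho^{1/2}G).$$
This is the average entanglement entropy of the Scrooge ensemble of $\rho$ [18]. In particular, $\mathcal E(\Pi/D)=\mu$.

## III. Generic Entanglement from Levy's Lemma

Let $\Omega^A$ and $\Omega^{\bar A}$ be the marginals of $\Pi/D$. As computed in Ref. [10],
$$\bar S:=-\ln\mathbb E\,{\rm Tr}(\phi^A)^2=-\ln\Big[\frac D{D+1}\big({\rm Tr}(\Omega^A)^2+{\rm Tr}(\Omega^{\bar A})^2\big)\Big].\tag{2}$$
Converted from bits to natural units, the main theorem of that paper reads as follows.

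**Theorem 1 (Theorem 2 in Ref. [10]).** *For every $\epsilon>0$,*
$${\rm Prob}[S<\bar S-\epsilon]\le\exp\Big[-\frac{(D+1)\epsilon^2}{72(\pi\ln2)^3(\ln R)^2}\Big].$$

The factor $(\ln R)^2$ comes from the Lipschitz constant of $S$, as it does in Ref. [2]. Our arguments do not use that constant.

## IV. Concentration of Entanglement Entropy with a Linear Exponent

**Theorem 2.** *For every subspace $\mathcal K$ and every $s\ge0$,*
$${\rm Prob}[S\le s]\le\Big(\frac{s+5}{\bar S+5}\Big)^D.\tag{3}$$
*In particular, ${\rm Prob}[S\le\bar S-\epsilon]\le\exp[-D\epsilon/(\bar S+5)]$ for $\epsilon\ge0$. Conversely, if $\mathcal K$ contains a state of Schmidt rank at most $k$, then for $\ln(2k)<s\le\ln R$,*
$${\rm Prob}[S\le s]\ge\Big(\frac{s-\ln(2k)}{\ln R}\Big)^{D-1}.\tag{4}$$

Since $\bar S\le\ln R$, the exponent $D\epsilon/(\bar S+5)$ is at least $45(\ln R)/\epsilon$ times that of Theorem 1. It is therefore better for every subspace on the whole nontrivial range $0<\epsilon\le\bar S$. The proof needs one scalar inequality.

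**Lemma 1.** *For $0\le x\le1$ and $y,t\ge0$,*
$$x^2\ln x^2+(t-1)x^2+2y^2-e^ty^4\le(t+4)(x-y)^2.$$

*Proof.* By continuity we may assume $x>0$. Put $\ell=t+\ln x^2\le t$, $k=t+4$ and $a=\ell+\ell^2/(k-\ell)$. Completing the square gives $\ell x^2-k(x-y)^2\le ay^2$.

We claim that $1+a/2\le e^{\ell/2}$. If $\ell\ge0$, then $k-\ell\ge4$, so $1+a/2\le1+\ell/2+\ell^2/8\le e^{\ell/2}$. If $\ell<0$, then $k-\ell\ge4-\ell$, so $1+a/2\le(4+\ell)/(4-\ell)$. This is at most $e^{\ell/2}$ because $\tanh u\le u$ for $u=-\ell/4$.

As $e^{\ell/2}=xe^{t/2}$, the left side of the lemma minus the right side is at most
$$(a+2)y^2-x^2-e^ty^4\le-(x-e^{t/2}y^2)^2\le0.\qquad\square$$

*Proof of Theorem 2.* Let $\mathcal A$ be the compact set of unit vectors in $\mathcal K$ with entropy at most $s$, and suppose that its probability $p$ is positive. The set $\{c\psi:0\le c\le1,\ \psi\in\mathcal A\}$ has the volume of a ball of radius $r=p^{1/(2D)}$ in $\mathbb R^{2D}$. Urysohn's inequality says that a ball has the least mean width among convex bodies of a given volume [19]. Applied to the convex hull, it gives
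$$\mathbb Ef(\phi)\ge r,\qquad f(\phi):=\max_{\psi\in\mathcal A}{\rm Re}\langle\psi,\phi\rangle.$$

Fix $\phi$ and a maximizing $\psi$. Let $x_i$ and $y_i$ be the singular values of $\psi$ and $\phi$ in decreasing order. Von Neumann's trace inequality gives $\sum_ix_iy_i\ge f(\phi)$. Apply Lemma 1 to $(x_i,ry_i)$ with $t=\bar S$, and sum over $i$:
$$-s+\bar S-1+2r^2-r^4e^{\bar S}\,{\rm Tr}(\phi^A)^2\le(\bar S+4)\big(1+r^2-2rf(\phi)\big).$$
Averaging over $\phi$ and using (2), we obtain
$$\bar S-s\le(\bar S+4)(1-r^2)+(1-r^2)^2\le(\bar S+5)(1-r^2).$$
This is (3), because $p=r^{2D}$.

For (4), let $v\in\mathcal K$ be a state of Schmidt rank at most $k$. For $0<q\le1$, the event $|\langle v,\phi\rangle|^2\ge1-q$ has probability $q^{D-1}$. On this event the $k$ largest eigenvalues of $\phi^A$ sum to at least $1-q$, so $S\le\ln2+\ln k+q\ln R$. Take $q=(s-\ln(2k))/\ln R$. $\square$

## V. Both Tails of the Entanglement Entropy in a Subspace

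The threshold $\bar S$ can be far below the mean, and a subspace need not contain weakly entangled states. We now give a result that is sharp in these cases too. For $L>0$, define
$$e_-(L)=\min\{\mathcal E(\rho):\det(D\rho)\ge e^{-L}\},\qquad e_+(L)=\max\{\mathcal E(\rho):\det(D\rho)\ge e^{-L}\}.$$
Here $\rho$ ranges over density matrices on $\mathcal K$, and the determinant is taken on $\mathcal K$. We call a $\rho$ satisfying the constraint *admissible*.

**Theorem 3.** *Let $\mathcal K$ be any subspace, $L>0$ and $w=1-e^{-L/D}$. Then*
$${\rm Prob}[S<e_-(L)-22\sqrt w]\le e^{-L},\qquad{\rm Prob}[S>e_+(L)+22\sqrt w]\le e^{-L}.\tag{5}$$
*There is a universal $C$ such that, for $L\ge1$,*
$${\rm Prob}[S\le e_-(L)+C\sqrt w]\ge e^{-L-CL^{2/3}},\qquad{\rm Prob}[S\ge e_+(L)-C\sqrt w]\ge e^{-L-CL^{2/3}}.\tag{6}$$

Note that $w\le\min\{1,L/D\}$, and that the local dimensions do not enter the errors. We first show that $\Gamma$ is almost linear.

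### A. The entropy is almost quadratic

Inequality (7) below is the known quasi-linearity of the Kalton–Peck map on Hilbert–Schmidt operators [13]. We include the interpolation argument of Rochberg and Weiss [14] to fix the constant.

**Lemma 2.** *For all vectors $y,u$,*
$$|\Gamma(y+u)-\Gamma(y)-\Gamma(u)|\le\tfrac\pi2(|y+u|+|y|+|u|),\tag{7}$$
$$|F(y+u)-F(y)-F(u)-2{\rm Re}\langle\Gamma(y),u\rangle|\le2\pi|y||u|+\pi|u|^2.\tag{8}$$

*Proof.* Put $x[z]=|x|\sum_i(x_i/|x|)^{1+z}|a_i\rangle\langle b_i|$. At $z=0$ its value is $x$ and its derivative is $-\Gamma(x)/2$. It has trace norm $|x|$ on ${\rm Re}\,z=1$, and operator norm at most $|x|$ on ${\rm Re}\,z=-1$.

Let $g(z)=(y+u)[z]-y[z]-u[z]$ and $c=|y+u|+|y|+|u|$. For a unit vector $b$, the function $f(z)={\rm Tr}\big((b^\dagger)[-z]\,g(z)\big)$ is analytic and bounded on the strip $|{\rm Re}\,z|\le1$. Hölder's inequality gives $|f|\le c$ on the boundary, and hence throughout the strip. Also $f(0)=0$. The map $\tan(\pi z/4)$ sends the strip onto the unit disc, so the Schwarz lemma gives $|\langle b,g'(0)\rangle|=|f'(0)|\le\pi c/4$. This proves (7).

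For (8), write $F(y+u)-F(y)=\int_0^12{\rm Re}\langle\Gamma(y+tu),u\rangle\,dt$. By (7), $\Gamma(y+tu)$ is within $\pi(|y|+t|u|)$ of $\Gamma(y)+t\Gamma(u)$. Integrating gives (8). $\square$

**Lemma 3.** *Let $Y=BG$, with $B$ a linear operator on $\mathcal K$. Write $\Gamma(Y)=MG+N$, where $MG$ is the Hermite component of order one. Write $F(Y)=q+r$, where $q$ collects the orders at most two. Then*
$$\|N\|\le3.8\,\|Y\|,\qquad\|r\|^2\le8\|B\|_\infty^2\|Y\|^2.$$

*Proof.* The function $N$ is odd, so it contains only orders $k\ge3$. Let $G'$ be an independent copy of $G$, and put $Y'=BG'$ and $G''=(G+G')/\sqrt2$. By homogeneity,
$$\sqrt2N(G'')-N(G)-N(G')=\Gamma(Y+Y')-\Gamma(Y)-\Gamma(Y').$$
The squared norm of the left side is $\sum_k(4-4\sqrt2\,2^{-k/2})\|N_k\|^2\ge2\|N\|^2$. By (7), the norm of the right side is at most $\frac\pi2(2+\sqrt2)\|Y\|$. Thus $\|N\|\le\frac\pi2(1+\sqrt2)\|Y\|\le3.8\|Y\|$.

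The gradient of $F(BG)$ in $G$ is $2B^\dagger\Pi\Gamma(Y)$, so $\nabla r=2B^\dagger\Pi N$. Since $r$ is even, it contains only orders $k\ge4$. Hence $\|r\|^2\le\|\nabla r\|^2/8\le\|B\|_\infty^2\|N\|^2/2$. $\square$

Now let $U$ be a random vector with $\|Y\|^2+\|U\|^2=D$. Averaging (8) gives
$$|\mathbb EF(Y+U)-\mathbb EF(Y)-\mathbb EF(U)|\le
\begin{cases}7.1\sqrt D\,\|U\|&\text{if $U$ is centred and independent of $Y$,}\\ 14.4\sqrt D\,\|U\|&\text{if $U$ is orthogonal to all real-linear functions of $G$.}\end{cases}\tag{9}$$
Indeed, $\mathbb E\langle\Gamma(Y),U\rangle$ vanishes in the first case, and has modulus at most $3.8\|Y\|\|U\|$ in the second. The constants then follow from the Cauchy–Schwarz inequality.

### B. Proof of Theorem 3

We treat the lower tail. The upper tail follows by replacing $(F,\Gamma)$ with $(-F,-\Gamma)$, which preserves Lemmas 2 and 3. Fix a state $v\in\mathcal K$ with $S(v)=s_-$, and note that $F(u)\ge s_-|u|^2$ on $\mathcal K$.

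*Proof of (5).* Suppose that the event $S<e_-(L)-22\sqrt w$ has probability $p>e^{-L}$. Let $\nu$ be the law of $G$ conditioned on $G/|G|$ lying in this event. Radius and direction are independent, so $X\sim\nu$ satisfies
$$\|X\|^2=D,\qquad\mathbb EF(X)<D\big(e_-(L)-22\sqrt w\big).\tag{10}$$

We use the Brenier–McCann theorem [20]. It provides an almost everywhere unique map $T=\nabla\varphi$, with $\varphi$ convex, such that $X=T(G)$ has law $\nu$. It also states that the change-of-variables formula holds almost everywhere with the pointwise Hessian:
$$e^{-|g|^2}=p^{-1}e^{-|T(g)|^2}\det{}_{\mathbb R}\nabla^2\varphi(g).$$
Taking logarithms and averaging gives $\mathbb E\ln\det_{\mathbb R}\nabla^2\varphi(G)=\ln p$.

Let $Y=BG$ be the order-one component of $T(G)$. In real coordinates, $B=2\,\mathbb E[T(G)G^{\mathsf T}]$. By integration by parts, $B$ is the Gaussian average of the distributional Hessian of $\varphi$. That Hessian is a positive matrix-valued measure whose absolutely continuous part is $\nabla^2\varphi$. So $B$ is symmetric and $B\ge\mathbb E\nabla^2\varphi(G)$. Concavity of $\ln\det$ gives $\det_{\mathbb R}B\ge p$.

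Both measures are invariant under multiplication by $i$, so uniqueness gives $T(ig)=iT(g)$. Hence $B$ is a positive complex-linear operator, and its complex determinant satisfies $\det B^2=\det_{\mathbb R}B\ge p$.

Put $U=X-Y$. By orthogonality and the arithmetic–geometric mean inequality,
$$\|U\|^2=D-{\rm Tr}B^2\le D(1-p^{1/D})\le Dw.$$
Define $\rho$ by $D\rho=B^2+\|U\|^2|v\rangle\langle v|$. It has unit trace, and it is admissible because $D\rho\ge B^2$. If $\xi$ is an independent standard complex Gaussian number, then $Y+\|U\|\xi v$ has the law of $(D\rho)^{1/2}G$. The two cases of (9) give
$$\begin{aligned}D\mathcal E(\rho)&\le\mathbb EF(Y)+s_-\|U\|^2+7.1D\sqrt w\\&\le\mathbb EF(Y)+\mathbb EF(U)+7.1D\sqrt w\le\mathbb EF(X)+21.5D\sqrt w.\end{aligned}$$
By (10), $\mathcal E(\rho)<e_-(L)$, which is a contradiction. $\square$

*Proof of (6).* Let $\rho$ attain $e_-=e_-(L)$, and put $\Sigma=D\rho$. Its eigenvalues satisfy $\sum_i(\sigma_i-1-\ln\sigma_i)\le L$. We replace the large eigenvalues by a deterministic shift along $v$. Put
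$$\tau=6L^{1/3},\quad\Sigma_0=\min(\Sigma,\tau),\quad t={\rm Tr}(\Sigma-\Sigma_0),\quad Y=\Sigma_0^{1/2}G,\quad X=Y+\sqrt t\,v.$$
Then $\|X\|^2=D$. Since $\sigma-1-\ln\sigma\ge\sigma/2$ for $\sigma\ge6$, we have $t\le\min\{2L,D\}$. Since $\min\{L,D\}\le2Dw$, it follows that
$$t\le4Dw,\qquad\|\Sigma_0\|_\infty\le12Dw.\tag{11}$$
We estimate the entropy, the norm and the likelihood of $X$ in turn.

First, apply Lemma 3 to $Y$. By (8), $F(X)-e_-|X|^2\le Q+Z$, where
$$Q=q+2\sqrt t\,{\rm Re}\langle MG,v\rangle+ts_--e_-|X|^2,\qquad Z=r+2\sqrt t\,{\rm Re}\langle N,v\rangle+2\pi\sqrt t\,|Y|+\pi t.$$
Lemma 3 and (11) give $\mathbb E|Z|\le CD\sqrt w$. The function $Q$ is a polynomial of degree at most two. Applying (9) with an independent Gaussian $U$ of covariance $\Sigma-\Sigma_0$ shows that
$$\mathbb EQ=\mathbb EF(Y)+ts_--De_-\le7.1\sqrt{Dt}\le CD\sqrt w.$$

Second, let $\sigma_i'$ be the eigenvalues of $\Sigma_0$, and $v_i$ the coordinates of $v$ in its eigenbasis. For $\lambda>0$,
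$$\mathbb Ee^{-\lambda|X|^2}=\prod_i\frac{e^{-\lambda t|v_i|^2/(1+\lambda\sigma'_i)}}{1+\lambda\sigma'_i}\le\prod_i\frac1{1+\lambda\sigma_i'+\lambda t|v_i|^2}\le\frac1{1+\lambda D}.$$
Taking $\lambda=1/(\eta D)$ gives ${\rm Prob}[|X|^2\le\eta D]\le3\eta$ for every $\eta>0$.

Third, the density of the law of $X$ relative to that of $G$, evaluated at $X$, is $e^\ell$ with $\ell=-\ln\det\Sigma_0+|X|^2-|G|^2$. Using $\ln(\sigma/\tau)\le(\sigma-\tau)/\tau$ and $(\sigma-1)^2\le2\max\{1,\sigma\}(\sigma-1-\ln\sigma)$, we find
$$\mathbb E\ell\le L+t/\tau\le L+L^{2/3},\qquad{\rm Var}\,\ell={\rm Tr}(\Sigma_0-1)^2+2t\langle v,\Sigma_0v\rangle\le6\tau L=36L^{4/3}.$$

By (1) and the inequalities of Markov and Chebyshev, for a large enough universal $C$ the four events
$$Q\le\mathbb EQ,\qquad|Z|\le CD\sqrt w,\qquad|X|^2\ge D/C,\qquad\ell\le L+CL^{2/3}$$
hold together with probability at least $1/648$. On their intersection, $S(X/|X|)\le e_-+C'\sqrt w$ with $C'$ universal. Changing the measure back gives
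$${\rm Prob}[S\le e_-+C'\sqrt w]\ge e^{-L-CL^{2/3}}/648.$$
As $L\ge1$, the prefactor can be absorbed into the constant. $\square$

### C. A bound in terms of the variance

Apply Lemma 3 with $B=1$, and put $H=\Pi M$. This operator is complex-linear because $\Gamma(iG)=i\Gamma(G)$. It is Hermitian because $2HG=\nabla q$. Moreover ${\rm Tr}H=\mathbb EF(G)=D\mu$, so $q=\langle G,HG\rangle$. Define
$$\tilde H=H-\mu,\qquad V={\rm Tr}\tilde H^2/D,\qquad\tilde F(x)=F(x)-\mu|x|^2,\qquad\tilde\Gamma(x)=\Gamma(x)-\mu x.$$
Lemma 2 holds unchanged for $\tilde F$ and $\tilde\Gamma$, and Lemma 3 gives
$$\|\Pi\tilde\Gamma(G)\|\le(\sqrt V+3.8)\sqrt D.\tag{12}$$

**Corollary 1.** *For every subspace, $V\le(D+1){\rm Var}\,S\le V+8$. For $L>0$ and $w=1-e^{-L/D}$,*
$$|e_\pm(L)-(1-w)\mu-ws_\pm|\le(2\sqrt V+15)\sqrt w.$$

*Proof.* The first claim follows from $D(D+1){\rm Var}\,S=\|\tilde F(G)\|^2=DV+\|r\|^2$.

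We prove the second for $e_-$, the other case being symmetric. The state $(1-w)\Pi/D+w|v\rangle\langle v|$ is admissible, so (9) gives $e_-(L)\le(1-w)\mu+ws_-+7.1\sqrt w$.

Conversely, let $\rho$ be admissible. Put $B=(D\rho)^{1/2}$, $a={\rm Tr}B/D$ and $U=(B-a)G$. Then $\sqrt{1-w}\le a\le1$, so $\|U\|^2=D(1-a^2)\le Dw$. Apply (8) to $aG+U$, and use $\mathbb E\tilde F(G)=0$ and (12):
$$\mathbb E\tilde F(BG)\ge-(\mu-s_-)Dw-(2\sqrt V+7.6+7.1)D\sqrt w.\qquad\square$$

Together with (5), this is a Bernstein inequality around the true mean. For $0<w<1$,
$${\rm Prob}\big[S<\mu-w(\mu-s_-)-(2\sqrt V+37)\sqrt w\big]\le(1-w)^D,$$
and the same holds for the upper tail with $s_+-\mu$ in place of $\mu-s_-$.

## VI. Tails for States with an Axial Symmetry

Consider $n$ qubits with $m=\gamma n$ up-spins, and let $A$ contain $n_A=\alpha n$ of them. Fix $0<\alpha\le1/2$ and $0<\gamma<1$ with $\gamma\ne1/2$, and let $n\to\infty$ through values for which $m$ and $n_A$ are integers. The subspace is
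$$\mathcal K=\bigoplus_\ell\mathbb C^{d_\ell}\otimes\mathbb C^{d'_\ell},\qquad d_\ell=\binom{n_A}\ell,\quad d'_\ell=\binom{n-n_A}{m-\ell}.$$
It contains product states, so $s_-=0$.

The operator $H$ commutes with the local unitaries of each block, so it is a scalar $H_\ell$ on block $\ell$. Let $G_\ell$ be the component of $G$ in this block, $D_\ell=d_\ell d'_\ell$ its dimension, and $\mu_\ell$ its average entropy. With $\Psi$ the digamma function,
$$H_\ell=\frac1{D_\ell}\mathbb E\Big[F(G_\ell)+|G_\ell|^2\ln\frac{|G|^2}{|G_\ell|^2}\Big]=\mu_\ell+\Psi(D+1)-\Psi(D_\ell+1).$$
These are the coefficients in the formula of Bianchi and Donà for the average [5]. By (2) and $S\ge-\ln{\rm Tr}(\phi^A)^2$, the value $\mu_\ell$ is within $\ln2$ of $\ln\min\{d_\ell,d'_\ell\}$. Therefore $H_\ell=\ln(D/\max\{d_\ell,d'_\ell\})+O(1)$.

Let $h$ be the binary entropy, $\beta=\ln[(1-\gamma)/\gamma]$ and $u=\ell-\alpha\gamma n$. For $|u|\le n^{2/3}$, Stirling's formula gives
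$$H_\ell=\min\{\alpha nh(\gamma)+\beta u,\ (1-\alpha)nh(\gamma)-\beta u\}+O(n^{1/3}).$$
Under the hypergeometric weights $D_\ell/D$, the variable $u/\sqrt n$ tends to a centred Gaussian of variance $\alpha(1-\alpha)\gamma(1-\gamma)$. By Hoeffding's inequality, the event $|u|\ge x$ has weight at most $2e^{-2x^2/n}$. So all moments converge, and the range $|u|>n^{2/3}$, where $H_\ell=O(n)$, is negligible. We conclude that
$$\mu\sim an,\qquad V\sim bn,\qquad{\rm Tr}\tilde H^4=O(Dn^2),\tag{13}$$
where
$$a=\alpha h(\gamma),\qquad b=\beta^2\gamma(1-\gamma)\alpha(1-\alpha)\times\begin{cases}1,&\alpha<1/2,\\1-2/\pi,&\alpha=1/2.\end{cases}$$
The leading mean and variance are known [5, 6]. Theorem 3 and Corollary 1, with $1-w$ slightly above and slightly below $x$, now give the extensive deviations:
$$\lim_{n\to\infty}\frac1D\ln{\rm Prob}[S\le x\mu]=\ln x\qquad(0<x<1).$$
Deviations of order one are treated in Section IX.

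## VII. Tails for States with Permutation Symmetry

Let $\mathcal K$ be the symmetric subspace of $n$ qudits of dimension $d\ge2$, with $1\le n_A\le n/2$. We may take $R=\binom{n_A+d-1}{n_A}$. Both marginals are maximally mixed on the corresponding symmetric subspaces [10], so (2) gives $\bar S\ge\ln R-\ln2$. The subspace contains product states. Theorem 2 therefore gives, for $\ln2<s\le\ln R$,
$$\Big(\frac{s-\ln2}{\ln R}\Big)^{D-1}\le{\rm Prob}[S\le s]\le\Big(\frac{s+5}{\ln R+4}\Big)^D.\tag{14}$$
For the antisymmetric subspace with $n\le d$, the upper bound holds by the same argument with $R=\binom d{n_A}$.

## VIII. Tails for States with Translation Symmetry

Let $A$ be an interval of $1\le n_A\le n/2$ sites on a ring of $n$ qudits, and let $\mathcal K$ be any momentum sector. We do not need $n$ to be prime. We assume only that $\zeta:=(n-1)d^{-n/2}\le1/20$, which holds for large $n$.

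With $T$ the shift, $\Pi=n^{-1}\sum_{j=0}^{n-1}e^{-i\theta j}T^j$. For $j\ne0$, the cycles of $T^j$ are the residue classes modulo $g=\gcd(j,n)\le n/2$. A partial trace of $T^j$ is a unitary times $d^c$, where $c$ counts the cycles contained in the traced region. This count is $\max\{g-n_A,0\}$ for $\bar A$ and zero for $A$.

Both partial traces thus have Hilbert–Schmidt norm at most $d^{(n-n_A)/2}$ for $j\ne0$, and at most $d^{n-n_A/2}$ for $j=0$. Also $nD\ge d^n(1-\zeta)$. Hence
$$\|\Omega^A\|_2,\ \|\Omega^{\bar A}\|_2\le d^{-n_A/2}\,\frac{1+\zeta}{1-\zeta},$$
and (2) gives $\bar S\ge n_A\ln d-1$. Each sector contains a one-magnon state, whose Schmidt rank is at most two. By Theorem 2, for $\ln4<s\le n_A\ln d$,
$$\Big(\frac{s-\ln4}{n_A\ln d}\Big)^{D-1}\le{\rm Prob}[S\le s]\le\Big(\frac{s+5}{n_A\ln d+4}\Big)^D.\tag{15}$$

In (14), and in (15) with $R=d^{n_A}$, we obtain $D^{-1}\ln{\rm Prob}[S\le x\ln R]\to\ln x$ as $R\to\infty$, for fixed $0<x<1$. This is the rate that the Coulomb-gas calculation gives for the separable phase without symmetry [4].

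## IX. Entanglement Phases and Symmetries

For the rescaled purity, the numerics of Ref. [10] show a log-probability that changes from quadratic to linear. We prove a transition of this kind for the entropy, in subspaces where $V$ is large.

**Theorem 4.** *Consider a sequence of subspaces, and put $\Delta=\mu-s_-$. Assume that*
$$V\to\infty,\qquad V/\Delta^2\to0,\qquad DV/\Delta^2\to\infty,\qquad{\rm Tr}\tilde H^4=O(DV^2).$$
*Then, for every fixed $x>0$,*
$$-\frac{\Delta^2}{DV}\ln{\rm Prob}\Big[S\le\mu-\frac{xV}\Delta\Big]\longrightarrow I(x):=\begin{cases}x^2/2,&x\le1,\\x-1/2,&x\ge1.\end{cases}$$

*Proof.* Put $\delta=\sqrt V/\Delta$ and $\kappa=V/\Delta$. Then $\delta\to0$, $\kappa=\sqrt V\delta=\Delta\delta^2$, and $\delta=o(\kappa)$. Take $L=\lambda D\delta^2$ with $\lambda>0$ fixed, so that $L\to\infty$ and $\sqrt w=o(\kappa)$. By Theorem 3, it suffices to prove
$$\frac{\mu-e_-(L)}\kappa\longrightarrow\max\{y+z:\ y,z\ge0,\ y^2/2+z\le\lambda\}=I^{-1}(\lambda).\tag{16}$$

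Let $B$ be Hermitian with $\|B\|_2^2=O(D\delta^2)$. By (8),
$$\mathbb E\tilde F(G+BG)=2\,{\rm Tr}\tilde HB+\mathbb E\tilde F(BG)+o(D\kappa).\tag{17}$$
If also $\|B\|_\infty\le\eta$, write $B=\eta(W+W^\dagger)/2$ with $W$ unitary. Both $WG$ and $W^\dagger G$ have the law of $G$, so (7) and (12) give $\|\Pi\tilde\Gamma(BG)\|=O(\eta\sqrt{DV})$. Thus
$$\mathbb E\tilde F(BG)=\mathbb E\langle BG,\Pi\tilde\Gamma(BG)\rangle=O(\eta D\kappa).\tag{18}$$

For the upper bound in (16), let $\rho$ be admissible, and write $(D\rho)^{1/2}=1+B$. The eigenvalues of $B$ satisfy $\sum_i[b_i^2+2b_i-2\ln(1+b_i)]\le L$. Fix $0<\eta<1$. Each term is at least $b_i^2$, and at least $(2-\eta)b_i^2$ when $|b_i|\le\eta$.

Split $B=B_0+B_1$ into its spectral parts with $|b_i|\le\eta$ and $|b_i|>\eta$. Define $y,z\ge0$ by $\|B_0\|_2^2=y^2D\delta^2/4$ and $\|B_1\|_2^2=zD\delta^2$. Then $(2-\eta)y^2/4+z\le\lambda$. Hölder's inequality gives
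$$2|{\rm Tr}\tilde HB_0|\le yD\kappa,\qquad|{\rm Tr}\tilde HB_1|\le\|\tilde H\|_4\,\eta^{-1/2}L^{3/4}=o(D\kappa).$$
The vectors $B_0G$ and $B_1G$ are independent. Hence (8), (18) and $\tilde F(u)\ge-\Delta|u|^2$ give $\mathbb E\tilde F(BG)\ge-(z+O(\eta)+o(1))D\kappa$. By (17),
$$\mu-\mathcal E(\rho)\le(y+z+O(\eta)+o(1))\kappa,$$
uniformly in $\rho$. Pass to the limit along the sequence, and then let $\eta\to0$.

For the lower bound, fix $y,z\ge0$ with $y^2/2+z<\lambda$, and put
$$B=-\frac y{2\Delta}\tilde H\,\mathbf 1\big(\tilde H^2\le V/\delta\big),\qquad\Sigma=(1+B)^2+zD\delta^2|v\rangle\langle v|.$$
Then $\|B\|_\infty\le y\sqrt\delta/2\to0$. By the fourth-moment assumption, the cutoff removes only $O(\delta DV)$ from ${\rm Tr}\tilde H^2$. Apply (17) and (18), and then (8) for the independent Gaussian component along $v$. This gives
$$\mathbb E\tilde F(\Sigma^{1/2}G)=-(y+z+o(1))D\kappa.$$
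Moreover ${\rm Tr}\,\Sigma\sim D$, and $\rho=\Sigma/{\rm Tr}\,\Sigma$ satisfies
$$-\ln\det(D\rho)\le{\rm Tr}\,\Sigma-D-\ln\det(1+B)^2=(y^2/2+z+o(1))D\delta^2.$$
So $\rho$ is eventually admissible, and (16) follows. $\square$

By (13), the axial sectors satisfy the assumptions of Theorem 4.

**Corollary 2.** *In the setting of Section VI, for every fixed $\epsilon>0$,*
$$\lim_{n\to\infty}-\frac nD\ln{\rm Prob}[S\le\mu-\epsilon]=\begin{cases}\dfrac{\epsilon^2}{2b},&\epsilon\le b/a,\\[2mm]\dfrac\epsilon a-\dfrac b{2a^2},&\epsilon\ge b/a.\end{cases}$$

The second derivative of the rate jumps at the deficit $\epsilon=b/a$. Below this value, the asymptotically optimal covariance constructed above only moves weight among the charge sectors of $A$. Above it, the remaining deficit comes from extra weight on a single product state.

## X. Summary and Discussions

We replaced the exponent of order $D\epsilon^2/(\ln R)^2$ in the concentration theorem of Ref. [10] by $D\epsilon/(\bar S+5)$. We also characterized both tails, for every subspace, by optimizing the Scrooge average under a determinant constraint. These results give the rate of extensive entropy deficits in the axial, bosonic and momentum sectors considered above. In the axial sectors with $\gamma\ne1/2$, they also give a transition between a typical and a separable phase.

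Two limitations remain. First, the error $\sqrt w$ in Theorem 3 is of order one when $L$ is comparable to $D$, so we do not resolve the maximally entangled phase. Second, when $V$ stays bounded, this error is at least as large as the scale of the Gaussian fluctuations, and Theorem 4 does not apply. In particular, we have not located a transition in the permutation and translation sectors. Doing so by this method would require evaluating the contribution of the remainder $N$ in Lemma 3, which we have only bounded.
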